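# Fault-tolerant quantum reservoir computing with weak uniform loss and one global drive

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spin networks with continuous dissipation can approximate every fading memory map, but this property gives no bound on their size and no advantage over classical reservoirs. We study the model of Sannia et al., which has static Ising couplings, one uniform input field and the same amplitude damping on every spin. For every nonzero loss rate below a threshold independent of the size, we prove that a bounded-degree network with designed couplings emulates any circuit-based quantum reservoir with binary input and output, with polylogarithmic overhead. The input bits enter through two fixed masks, the initial state is arbitrary, and the output is the sign of a sum of spins measured online in a single run. The loss alone removes the entropy generated by errors. As a consequence, there is a finite-memory task that these networks solve with poly(n) spins, while every finite-state classical reservoir needs Ω(2^{n/2}) bits. This separation uses no complexity assumption. We do not estimate the threshold, and the results do not cover randomly drawn networks.

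## 1 Introduction

Noise is the main obstacle between present quantum devices and a computational advantage [1]. An environment can nevertheless do useful work, and engineered dissipation is enough for universal quantum computation [2]. In quantum reservoir computing (QRC) [3, 4], a driven system processes a time series and a simple readout produces the answer. Here dissipation is indispensable, because the system has to forget its initial state.

Sannia, Martínez-Peña, Soriano, Giorgi and Zambrini [5] introduced a very economical reservoir of this kind, the continuous dissipation (CD) model. The input modulates one magnetic field shared by all the spins of an Ising network, and every spin decays at the same rate. They proved that this family approximates any fading memory map. Like the earlier results of Refs. [6, 7], their proof uses the Stone–Weierstrass theorem and polynomial readouts, and it does not bound the resources. Linear readouts and error bounds were later obtained for trainable circuits with classical feedback [8], and universality has been shown for an atom in front of a mirror [9].

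Classical reservoirs are universal too, so these theorems leave open the question that motivates the field: can a physical quantum reservoir do with few degrees of freedom what a classical one can only do with exponentially many? Several results point the other way. Finite sampling limits the number of usable features [10, 11], scrambling concentrates the outputs [12, 13], and under depolarizing noise the memory is limited by the supply of fresh qubits [14].

The theory of fault tolerance [15] suggests a way around these limits. The closest precedent of our work is the quantum refrigerator of Ben-Or, Gottesman and Hassidim [16] (see also [17]), in which nonunital noise supplies the ancillas for error correction. It assumes arbitrary, individually addressed gates. Computing with global pulses goes back to Lloyd [18], and Werner [19] proved that the closed, globally driven transverse-field Ising model is polynomially equivalent to the circuit model. Fault-tolerant schemes with global, minimal or no external control also exist [20–23], formulated in terms of noisy gates or engineered dissipation. The CD model offers neither ingredient. Its couplings are always on, its spins see identical fields, and the drive that would synthesize gates also rotates the direction in which the loss cools.

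We prove that the CD model is nevertheless fault tolerant when the loss is weak, the couplings are suitably chosen and the input is masked. It then emulates every circuit-based quantum reservoir efficiently. Together with a communication bound of Gavinsky et al. [24], this gives an unconditional exponential advantage in memory. To our knowledge, no such advantage was known for an analog reservoir with a fixed noise rate per spin.

Section 2 defines the models and Sec. 3 states the emulation theorem. Section 4 derives the computational advantages, Sec. 5 treats measurements and imperfections, and Sec. 6 discusses the scope of the results. The proofs are in the appendices.

## 2 Quantum reservoirs

A CD network [5] consists of $N$ spins with Hamiltonian

$$H(s)=\sum_{i<j}J_{ij}\sigma_i^x\sigma_j^x+h\sum_i\sigma_i^z+h(1+s)\sum_i\sigma_i^x, \tag{1}$$

where $s\in[0,1]$ is the input and $|J_{ij}|\le J_s$. Each input value is held for a time $\Delta t$, during which the state obeys

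$$\dot\rho=\mathcal L(s)[\rho]=-i[H(s),\rho]+\gamma\sum_i\Big(\sigma_i^-\rho\,\sigma_i^+-\tfrac12\{\sigma_i^+\sigma_i^-,\rho\}\Big). \tag{2}$$

We add nothing to these equations. For $\gamma>0$ every such network has the echo state and fading memory properties (Appendix A).

The systems to be emulated will be called *digital reservoirs*. A digital reservoir is a quantum circuit $Q$ that is run once per time step. It acts on a memory register, on a qubit holding the current input bit $b_k$, and on ancillas prepared in $|0\rangle$. One qubit outside the memory is then measured, giving the output bit $y_k$, and only the memory is kept. The gates are NOT, CNOT, Hadamard, phase and Toffoli. A *location* is a gate, a preparation or an idle step, and the size $|Q|$ is the number of locations. Erase-and-write maps [3] and schemes with measurement and feedback take this form once their inputs are digitized and their step is compiled into gates.

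Bits are fed to a CD network through masks, a standard device in physical reservoir computing [25]. We fix two words $w_0,w_1\in[0,1]^L$ and an integer $D$. The bit $b_k$ is injected as $D$ repetitions of $w_{b_k}$. After that, $\sigma^z$ is measured once on each spin of a fixed set $O$. The output is $\bar y_k=0$ if the sum of the results is positive, and $\bar y_k=1$ otherwise. The same copy of the network then receives the next bit, and no result is fed back.

## 3 Efficient universality

**Theorem 1.** *Fix $h,\Delta t,J_s>0$. There are constants $\gamma_0>0$ and $C$ such that, for every $\gamma\in(0,\gamma_0]$, there are masks $w_0,w_1$ of length $L\le C/\gamma$ with the following property. For every digital reservoir $Q$ of depth $d$, every $T\ge1$ and every $\epsilon\in(0,1/2)$, there are a CD network with loss rate $\gamma$, a set $O$ and an integer $D$ satisfying (i)–(iii).*

*(i) The resources are*

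$$N\le |Q|\,\mathrm{polylog}\frac{|Q|T}{\epsilon},\qquad D\le d\,\mathrm{polylog}\frac{|Q|T}{\epsilon},\qquad |O|\le C\log\frac T\epsilon .$$

*Each spin has at most $C$ neighbours, and the couplings take at most $C$ values in $[0,J_s]$.*

*(ii) Start the network in any state and inject any bits $b_{-1},b_0,b_1,\dots,b_T$. There is a memory state $\varrho$, depending only on the initial state and on $b_{-1},b_0$, such that the law of $(\bar y_1,\dots,\bar y_T)$ is within total variation distance $\epsilon$ of the law of $(y_1,\dots,y_T)$ for $Q$ started in $\varrho$.*

*(iii) For each $i\in O$ and $1\le k\le T$, the mean value at the end of step $k$ satisfies $|\langle\sigma_i^z\rangle_k-\mathbb E(-1)^{y_k}|\le 1/200+2\epsilon$.*

The threshold and the masks do not depend on $Q$, $T$ or $\epsilon$. Since the initial state is arbitrary, the theorem applies to every window of a run. If $Q$ forgets its initial state within $T$ steps, the error at each step therefore stays small during an arbitrarily long run.

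The proof, in Appendices B and C, has four parts.

1. **Selective control.** Three-spin chains with different internal couplings can be steered independently by the common field. Averaging [26, 27] then turns weak static bonds into switchable gates.
2. **Cooling.** At $s_*=\sqrt2-1$ the field forms the magic angle [28] with the $z$ axis. The averaged loss of an isolated spin is then exactly a random reset to a state of polarization $\sqrt3/2$. This feeds refrigerators like those of Ref. [16], here of constant size.
3. **Layout.** One period of a fault-tolerant circuit is laid out in space, so a fixed pulse sequence advances any circuit by one layer.
4. **Locality of the errors.** The averaging errors are coherent, and their instantaneous size is not small. We show that they still obey a local noise condition of the type used in Refs. [29, 30], uniformly in $N$. A related question for dynamical decoupling was studied in Ref. [31].

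## 4 Computational tasks

### 4.1 Memory tasks

By a *classical reservoir with $B$ bits* we mean any system with at most $2^B$ states that reads the input once and produces outputs in $[-1,1]$. Its update and readout may be random, time dependent and arbitrarily hard to compute. This includes every recurrent network with finite-precision nodes. Averaging several runs counts as one reservoir with the sum of their memories.

Our task is a streaming form of the partial matching problem of Ref. [24]. An *episode* first lists the entries $(i,x_i)$ of a string $x$ of $2^n$ bits. It then lists $2^{n-2}$ disjoint pairs $(i,j)$, each with a label $x_i\oplus x_j\oplus\beta$. The *hidden bit* $\beta$ is the same for all pairs and has to be returned at the end. With the binary encoding of Appendix D, an episode has length $T_n=O(n2^n)$.

**Theorem 2.** *Let $h,\Delta t,J_s,\gamma$ and the masks be as in Theorem 1. For every $n\ge2$ there is a functional $f_n$ of binary input histories, with values in $[-1,1]$ and depending only on the last $T_n+1$ bits, such that:*

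*(i) A CD network with $N,D\le\mathrm{poly}(n)$ has a spin whose mean value $\langle\sigma^z\rangle$ is within $1/100$ of $f_n$. This holds for every initial state and input stream, at every step after a washout of $T_n+2$ steps. Whenever such a step ends an episode, the single-run output equals the hidden bit with probability at least $1-2^{-n}$.*

*(ii) A classical reservoir whose mean output, after a washout, is always within $1/2$ of $f_n$ has $B=\Omega(2^{n/2})$ bits. The same holds if it only has to return the hidden bit of each episode with probability at least $2/3$.*

The underlying separation between noiseless quantum and classical memories is due to Ref. [24]. What is new is that it survives under Eqs. (1) and (2), although an episode lasts exponentially many lifetimes of a single spin.

### 4.2 Classically hard tasks

**Corollary.** *Fix the parameters and masks of Theorem 1. Suppose that a classical randomized algorithm, given one of these networks and its input, estimates $\langle\sigma_i^z\rangle$ within $1/10$ in time polynomial in $N$ and in the number of input intervals, starting from the all-down state. Then $\mathsf{BPP}=\mathsf{BQP}$.*

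*Proof:* Take for $Q$ a bounded-error circuit deciding a given instance, with no memory register, and set $T=1$ and $\epsilon=1/400$. The graph of Appendix C can be constructed in polynomial time. By Theorem 1(iii), $\langle\sigma^z_i\rangle$ has modulus at least $1/3-1/100$, and its sign gives the answer. ∎

The couplings need not be redesigned for every task. For a given size bound, $Q$ can be a programmable circuit of polynomial size that reads the description of a digital reservoir from the input stream and then executes it. One fixed network then emulates all digital reservoirs of that size during the window of Theorem 1.

## 5 Experimental feasibility

### 5.1 Measurement effects

Reading a quantum reservoir usually requires an ensemble of copies, together with restarts or weak measurements to limit the back-action [32]. Theorem 1(ii) concerns one trajectory of one copy, with ideal projective measurements included in the dynamics. The measured spins hold qubits that the computation has already released. Adding spins to $O$ suppresses the readout error exponentially.

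### 5.2 Imperfections

The construction tolerates small errors that do not shrink with $N$. Suppose that each spin and each coupled pair is subject to an additional Lindblad generator of diamond norm at most $c\gamma$. This covers inhomogeneous fields, coupling errors and extra dephasing. A mask lasts a time $O(1/\gamma)$, so these generators add $O(c)$ to the integrated remainder in Eq. (5). Both theorems therefore persist for a sufficiently small constant $c>0$.

The constants are not those of a practical design. The threshold $\gamma_0$ comes from a compactness argument, and we expect the value implied by the proof to be very small. The coupling graph has bounded degree but is not required to be a lattice.

## 6 Discussion and Conclusions

Below a constant loss rate, the CD model can emulate any digital quantum reservoir with polylogarithmic overhead. In particular, polynomially many lossy spins can replace an exponentially large classical memory, with noise and measurement both taken into account.

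The loss is essential to this result. If it is removed, or replaced by dephasing or any other unital dissipation, the maximally mixed state is invariant under all inputs [33], and Theorem 1 fails. Amplitude damping provides a supply of low-entropy qubits proportional to $N$, which is the resource identified in Ref. [14]. The concentration results of Refs. [12, 13] concern scrambling dynamics, whereas our networks are highly structured.

Our results describe what the model can achieve with designed couplings and masked inputs. They do not show an advantage for the random couplings and standard benchmarks simulated in Ref. [5]. Whether an advantage holds for random networks, or without masks, remains open.

## Appendix A: Echo state property

**Lemma 1.** *For every CD network with $\gamma,\Delta t>0$, the maps $e^{\mathcal L(s)\Delta t}$ contract the trace distance by a factor smaller than one, uniformly in $s\in[0,1]$.*

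*Proof:* Let $G$ be the invertible no-jump propagator over the time $\Delta t$. By the expansion in quantum jumps and continuity in the jump times, the support of the image of a pure state $\psi$ contains all the vectors $G\sigma^-_{i_1}\cdots\sigma^-_{i_u}\psi$. Among the basis states occurring in $\psi$, take one with the largest number of up spins, and lower exactly those spins. The result is a nonzero multiple of $G|{\downarrow\cdots\downarrow}\rangle$. Hence no two images are orthogonal. The contraction factor is the largest trace distance between images of pure states, and compactness concludes the proof. ∎

The echo state property follows, and continuity in $s$ gives fading memory as in Refs. [5, 6].

## Appendix B: Gates and cooling from a global drive

All norms of superoperators are diamond norms. A *schedule* is a list of two-qubit gates $U_1,\dots,U_\chi$, which may depend on the input bit. A *wiring* of a set of *register spins* is a list $P_1,\dots,P_\chi$, where each $P_c$ is a set of disjoint ordered pairs.

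The *ideal tick* consists of $\chi$ rounds and a cooling stage. Round $c$ applies $U_c$ to all pairs of $P_c$. The cooling stage applies to every register spin the channel

$$\Lambda_p[\rho]=(1-p)\rho+p\,\omega\,\mathrm{Tr}\rho,\qquad \omega=\mathrm{diag}(1-q,q),\qquad q=\frac{2-\sqrt3}{4}, \tag{3}$$

where $\sigma^z|0\rangle=|0\rangle$. In this appendix the schedule and $p\in(0,1)$ are fixed. No constant depends on the wiring.

### B.1 Molecules

For every $(i,j)\in P_c$ we add two three-spin chains, of types $2c-1$ and $2c$. A chain of type $\tau$ has internal couplings $a_\tau,a'_\tau\in(0,J_s]$. We choose these $4\chi$ numbers so that, together with $\pi/\Delta t$, they are linearly independent over $\mathbb Q$. Register spins have type $0$. Register spins and chains are called *molecules*.

Three *bonds* of strength $g$ form a path from $i$ to $j$ through the first spins of the two chains. The bonds between two given types have no molecule in common, and every spin has at most $\max(\chi,3)$ neighbours.

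Let $H_\tau(s)$ be the Hamiltonian (1) of an isolated molecule of type $\tau$, and put

$$U(s)=\big(e^{-iH_\tau(s)\Delta t}\big)_\tau\in\mathbb G=SU(2)\times SU(8)^{2\chi}.$$

**Lemma 2.** *For every $\nu>0$ there is an $L_\nu$ such that the products of exactly $L_\nu$ factors $U(s)$, $s\in[0,1]$, are $\nu$-dense in $\mathbb G$.*

*Proof:* The closure of the set of all products is a closed subsemigroup of a compact group, hence a Lie subgroup. Let $\mathfrak g$ be its Lie algebra, written in terms of Hermitian generators.

We first show that $(H_\tau(s))_\tau\in\mathfrak g$ for all but countably many $s\in[0,1]$. By Rellich's theorem, the eigenvalues $E_\alpha(s)$ of all the $H_\tau(s)$ can be chosen analytic on $\mathbb R$. By Kronecker's theorem, it suffices that no integer combination $\sum_\alpha k_\alpha E_\alpha(s)$ be a nonzero multiple of $2\pi/\Delta t$. Each nonconstant combination excludes only countably many $s$. For the constant ones, let $s\to\infty$. The operator $\sum_i\sigma^z_i$ has no matrix elements within an eigenspace of $\sum_i\sigma^x_i$, so degenerate perturbation theory gives

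$$E_\alpha(s)=h(1+s)m_\alpha\pm a_\tau\pm a'_\tau+o(1),\qquad m_\alpha\in\mathbb Z,$$

without the couplings when $\tau=0$. A constant combination is thus an integer combination of the couplings. By independence it is not a nonzero multiple of $2\pi/\Delta t$.

Two admissible values of $s$ show that $\mathfrak g$ contains $\sum_i\sigma_i^x$ and $H_J+h\sum_i\sigma_i^z$. Here $H_J$ is the Ising part, and $i$ runs over the sites of one molecule of each type. Commutators with $\sum_i\sigma^x_i$ give $\sum_i\sigma_i^y$ and $\sum_i\sigma_i^z$, so $H_J\in\mathfrak g$ as well.

Put $B_i=\sum_jJ_{ij}\sigma_j^x$, with $j$ in the same molecule. Since

$$[H_J,[H_J,B_i^{2u}\sigma_i^z]]=4B_i^{2u+2}\sigma_i^z,$$

the algebra contains $\sum_iP(B_i^2)\sigma_i^z$ for every real polynomial $P$. The spectrum of $B_i^2$ is $\{0\}$ for type $0$, $\{a_\tau^2\}$ or $\{a_\tau'^2\}$ at the ends of a chain, and $\{(a_\tau\pm a_\tau')^2\}$ at its centre. These sets are pairwise disjoint, so interpolation isolates each $\sigma_i^z$. Commutators with the collective operators then give all single-site generators, and $[\sigma_i^z,[\sigma_j^z,H_J]]$ isolates each internal coupling. Together they generate the Lie algebra of $\mathbb G$, so the products are dense.

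It remains to equalize the lengths. Take a finite $\nu/2$-net of $\mathbb G$. Each of its elements is a commutator $VWV^{-1}W^{-1}$, as is every element of a special unitary group. Approximate the four factors by words. Exchanging the two middle words gives a word of the same length that approximates the identity. Now concatenate one block for each element of the net, using the identity version in all blocks but one. With accurate enough approximations, these words of equal length are $\nu$-dense. ∎

### B.2 Averaged generators

Let $V(t)\in\mathbb G$ be the evolution of the isolated molecules since the start of the current mask. In the interaction picture defined by this *frame*, Eq. (2) becomes $\dot\rho=\sum_e\mathcal L_e(t)[\rho]$. There is one Hamiltonian *term* $e$ for each bond and one dissipative term for each molecule. Two terms *overlap* if they act on a common molecule.

Suppose that the frame equals $V$ and that the input is then held at $s_*=\sqrt2-1$. Each $\mathcal L_e(t)$ is a trigonometric polynomial in $t$, with frequencies independent of $g$ and $\gamma$. Denote its mean by $\bar{\mathcal L}_e^V$. An *averaged segment* is specified by a duration and a finitely supported probability measure $\mu$ on $\mathbb G$. Its terms are the Lindblad generators $\bar{\mathcal L}_e^\mu=\sum_V\mu(V)\bar{\mathcal L}_e^V$.

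**Lemma 3.** *(a) Fix two bonded types and a unitary on such a pair of molecules. There are finitely many averaged segments, of total duration $O(1/g)$, whose bond terms implement this unitary up to a phase on all bonded pairs of these types and vanish on all other bonds. Their number and their measures do not depend on $g$ or $\gamma$.*

*(b) There is an averaged segment of duration $O(1/\gamma)$ in which all bond terms vanish and each register spin undergoes $\Lambda_p$.*

*Proof:* (a) Let $\mathfrak h_\tau$ be the space of traceless Hermitian operators on type $\tau$. The mean Hamiltonian of a bond between types $\tau$ and $\tau'$ is $gV^\dagger W_{\tau\tau'}V$, where $W_{\tau\tau'}\in\mathfrak h_\tau\otimes\mathfrak h_{\tau'}$ is the time average of $\sigma^x\otimes\sigma^x$. It is nonzero, because its Hilbert–Schmidt product with the conserved operator $H_\tau(s_*)\otimes H_{\tau'}(s_*)$ equals $\mathrm{Tr}[H_\tau(s_*)\sigma^x]\,\mathrm{Tr}[H_{\tau'}(s_*)\sigma^x]\ne0$.

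The spaces $\mathfrak h_\tau\otimes\mathfrak h_{\tau'}$ of the different bonded pairs of types are nontrivial, irreducible and mutually inequivalent representations of $\mathbb G$. Hence the orbit of the vector $(W_{\tau\tau'})$ spans their direct sum and has Haar mean zero. A linear functional that is nonnegative on the orbit must then vanish, so zero is interior to its convex hull. A suitable $\mu$ therefore produces any sufficiently small element of one space and zero in the others.

Finally, $\mathfrak h_\tau\otimes\mathfrak h_{\tau'}$ generates the full special unitary algebra of the pair. Indeed, $[W\otimes P,W'\otimes P]=[W,W']\otimes\mathbb 1$ for a Pauli string $P$, and likewise on the other side. Every special unitary is thus a finite product of the available evolutions.

(b) Let $\mu$ be uniform over Pauli strings, independently for each type of chain, and concentrated at one rotation for type $0$. Every bond touches a chain, so all bond terms vanish.

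The loss acts on the Bloch vector of a register spin as

$$\dot{\mathbf r}=-\gamma\,\mathrm{diag}(\tfrac12,\tfrac12,1)\,\mathbf r-\gamma\,\mathbf e_z .$$

We average this equation over rotations about the field direction $\mathbf n=(\sqrt2,0,1)/\sqrt3$. The matrix has trace $2$ and diagonal element $2/3$ along $\mathbf n$, so its average is $2/3$ times the identity. The vector $\mathbf e_z$ averages to $\mathbf n/\sqrt3$. The result is

$$\dot{\mathbf r}=-\frac{2\gamma}{3}\Big(\mathbf r+\frac{\sqrt3}{2}\mathbf n\Big). \tag{4}$$

Choose the frame in which $-\mathbf n$ points along $\mathbf e_z$, and the duration $t$ with $e^{-2\gamma t/3}=1-p$. This gives Eq. (3). ∎

Round $c$ is built from five applications of (a). We swap $i$ and $j$ into the first spins of their chains, apply $U_c$ there, and swap them back. The net effect is $U_c$ on $(i,j)$, whatever the state of the chains. The rounds are followed by the cooling segment (b). By inserting segments with vanishing bond terms, we give both input bits the same list of durations.

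The *ideal terms* $\mathcal I_e(t)$ are these averaged terms, except that the dissipative ones are set to zero during the rounds. They generate exactly the ideal tick on the register spins.

### B.3 The masks

**Lemma 4.** *For every $\delta\in(0,1)$ there are $K,\gamma_0>0$ and $\kappa\ge1$ with the following property. For $\gamma\in(0,\gamma_0]$ and $g=K\gamma$, there are masks $w_0,w_1$ of equal length $O(1/\gamma)$ whose exact channels are generated by Lindblad terms $\mathcal L_e(t)$ satisfying*

$$\mathcal L_e-\mathcal I_e=\dot{\mathcal S}_e+\mathcal E_e,\qquad \int\|\mathcal E_e\|\le\delta,\qquad \sup_t\|\mathcal S_e\|\le\frac\delta\kappa,\qquad \int\big(\|\mathcal L_e\|+\|\mathcal I_e\|\big)\le\kappa . \tag{5}$$

*The integrals run over one mask. The maps $\mathcal S_e,\mathcal E_e$ act on the molecules of $e$, and $\mathcal S_e$ vanishes at the ends of each segment. The number of segments does not depend on $\delta$ or $\gamma$.*

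*Proof:* Fix $K$ for the moment. Each segment then lasts a constant times $1/\gamma$, and all terms have norm $O(\gamma)$.

Divide each segment into $n_0$ equal cycles. Divide each cycle into one period for each $V$ in the support of $\mu$, with length proportional to $\mu(V)$. At the first multiple of $\Delta t$ in a period, use $L_\nu$ inputs to bring the frame within $\nu$ of $V$, and hold $s_*$ afterwards. For small $\gamma$ the periods are long enough to allow this. On a segment $[t_0,t_1]$, the running integral

$$\Sigma_e(t)=\int_{t_0}^t(\mathcal L_e-\bar{\mathcal L}_e^\mu)$$

has norm $O(\xi)$, where $\xi=1/n_0+\nu+n_0\gamma(L_\nu+1)$. The first contribution comes from an incomplete cycle and the second from the error of the frame. The third comes from the steering words and the oscillating parts. On this segment define

$$\mathcal S_e(t)=\Sigma_e(t)-\frac{t-t_0}{t_1-t_0}\Sigma_e(t_1),\qquad \mathcal E_e=\frac{\Sigma_e(t_1)}{t_1-t_0}+\bar{\mathcal L}_e^\mu-\mathcal I_e .$$

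We append two segments with $\mathcal I_e=\mathcal S_e=0$. The first completes the current input interval and steers the frame to within $\nu$ of the identity. The second is fictitious and returns to the laboratory picture. It generates the remaining frame by a Hamiltonian on each molecule, of integrated norm $O(\nu)$. Both contribute $O(\xi)$ to $\int\|\mathcal E_e\|$.

The difference $\bar{\mathcal L}^\mu_e-\mathcal I_e$ is the loss during the rounds, whose total duration is $O(1/g)$. Its integrated norm is at most $C_1/K$, with $C_1$ independent of $K$. Choose $K\ge2C_1/\delta$. The last integral in Eq. (5) is then bounded by some $\kappa$, uniformly for $\xi\le1$. Finally choose $n_0$, then $\nu$, and then $\gamma_0\le J_s/K$, so that $\xi$ is small enough for the other two bounds. ∎

From now on, one application of a mask is called a *tick*.

## Appendix C: Proof of efficient universality

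### C.1 The fault-tolerant circuit

We use the measurement-free concatenation scheme of Aharonov and Ben-Or, and only its deterministic part. This is Lemma 8 in the arXiv version of Ref. [15], with the construction preceding it and the assertions established in its proof. Section 2.1 of Ref. [29] gives the formulation with an environment.

**Sparse faults are corrected [15, 29].** *There are constants $A,m,v$, with $m>2v+2$, such that any circuit can be encoded at any level $r$ as follows. Each qubit becomes a block of $m^r$ qubits and each location becomes an $r$-rectangle. A $0$-rectangle is a location, and an $r$-rectangle is a disjoint union of at most $A$ rectangles of level $r-1$. The encoded circuit uses the same gate set, preparations of $|0\rangle$ and discards. The rectangle of a NOT is that of an idle step with some idle locations replaced by NOT gates.*

*Let the faulty locations of each layer undergo an arbitrary joint channel with an environment, which also receives the discarded qubits. A $0$-rectangle is bad if it is faulty, and an $r$-rectangle is bad if it contains at least two bad $(r-1)$-rectangles. If no $r$-rectangle is bad, then:*

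*(a) Whatever the initial state, from the end of the first encoded layer onwards the state returned by an ideal decoder evolves exactly as in the original circuit.*

*(b) Each output qubit is delivered as a block of $m^r$ copies of its value in the computational basis, up to sparse errors. Errors on one qubit are sparse if there are none. Errors on a block are sparse if they are sparse on all but at most $v$ of its $m$ sub-blocks.*

We apply this to $Q$, with the input qubit prepared as $\mathrm{NOT}^{b}|0\rangle$ and with two modifications. First, CNOT gates copy the output onto an odd number $M$ of qubits, delivered in the last layer. Second, the circuit begins with $\lambda+\ell$ layers in which the memory idles. The constant $\ell$ is fixed below.

Each output block feeds a tree of $r$ levels, whose nodes are reversible $m$-bit majority circuits. The number $\lambda=O(r)$ is the depth of these trees. After enlarging $A$, each node has at most $A$ locations.

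Runs of the encoded circuit follow one another, and the trees of one run operate during the first $\lambda$ layers of the next. The resulting circuit is periodic, and $D$ is its period. Step $k$ is the period that ends with the trees of run $k$. It contains all locations that depend on $b_k$. Let $\Omega$ be the set of locations of runs $0,\dots,T$ and of the trees of runs $1,\dots,T$. At least $\ell$ layers of step $-1$ precede all of $\Omega$.

Call a node *spoiled* if it contains a faulty location or has at least two spoiled children. By induction, an unspoiled node returns the correct bit if the errors on its sub-block are sparse, because at most $v+1<m/2$ of its inputs can be wrong. This holds for each computational basis state of the block, whatever the faulty locations do, and it extends to superpositions by linearity.

Call a set $F\subseteq\Omega$ of faulty locations *harmless* if no $r$-rectangle is bad and fewer than $M/2$ roots are spoiled in each step. Subsets of harmless sets are harmless. For harmless $F$, the majorities of the roots have exactly the law of $(y_1,\dots,y_T)$, with $Q$ started from the decoded memory at the end of run $0$.

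### C.2 Layout and refrigerators

Each location of one period receives a *cell*, with one register spin for each of its qubits. A preparation cell also receives a *refrigerator*, made of $\ell$ rows of $R$ register spins, with $R\ge3$ odd. The rounds of a tick perform three operations.

1. Each gate cell applies its gate. In the cells that depend on the input, this is $\mathrm{NOT}^b$.
2. Each refrigerator applies to its last row a permutation of $\{0,1\}^R$ that maps the strings of weight below $R/2$ onto those beginning with $0$. It swaps the first spin of this row with the spin of its cell. It then shifts the rows cyclically by SWAP gates, so the last row becomes the first.
3. A permutation moves each outgoing qubit to its spin in the cell of its next location. The spins with discarded qubits are as many as the preparation cells, and their contents are moved to those cells.

Operations 1 and 2 act on disjoint groups of spins of finitely many kinds. Each kind requires a fixed sequence of two-qubit gates [34], with a dummy partner for one-qubit gates. Operation 3 takes two rounds of SWAP gates, since every permutation is a product of two involutions. The schedule therefore depends only on $R$ and $\ell$, and $Q$ enters only through the wiring.

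In successive ticks, the qubits of the circuit pass through the cells of successive layers. Everything else in the network is regarded as environment. The set $O$ consists of the $M$ spins that hold the roots at the end of a step. The number of spins is at most a constant times the number of locations in a period.

### C.3 Averaging errors are local

A *piece* is a term restricted to one segment of one tick. Consider an evolution in which each piece equals $\mathcal L_e$, $\mathcal I_e$ or $0$, with arbitrary channels inserted between ticks. We call it the background. Sets of pieces $Z_1,\dots,Z_u$ are *separated* if, in each segment, no term overlaps pieces of two different sets. The next lemma is a many-body, multilinear version of the integration by parts used in averaging bounds such as those of Ref. [35].

**Lemma 5.** *Suppose that Eq. (5) holds, that each term overlaps at most $k$ terms, and that $8k^3\delta\le1$. Let $Z_1,\dots,Z_u$ be separated sets of at most $k$ pieces each, all ideal in the background. For $z\in\{0,1\}^u$, let $\Phi_z$ be the evolution in which $\mathcal I_e$ is replaced by $\mathcal L_e$ on the sets with $z_j=1$. Then, at the end of any tick,*

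$$\Big\|\sum_z(-1)^{|z|}\Phi_z\Big\|\le(16k^3\delta)^u .$$

*Proof:* Let $\mathcal B(t)$ be the background generator. Let $\mathcal S_j(t)$ and $\mathcal E_j(t)$ be the sums of $\mathcal S_e$ and $\mathcal E_e$ over the pieces of $Z_j$ present at time $t$. Let $\mathcal B_j(t)$ be the sum of the background terms that overlap these pieces. Write

$$\rho=\prod_j(1+z_j\mathcal S_j)\,\tilde\rho .$$

The factors act on disjoint sets of molecules, and they are invertible because $\|\mathcal S_j\|\le k\delta/\kappa\le1/2$. At the ends of each segment, $\rho=\tilde\rho$. By separation, the generator of $\tilde\rho$ is exactly $\mathcal B+\sum_jz_j\mathcal R_j$, where

$$\mathcal R_j=(1+\mathcal S_j)^{-1}\Big([\mathcal B_j,\mathcal S_j]+\mathcal E_j+(\dot{\mathcal S}_j+\mathcal E_j)\mathcal S_j\Big)$$

does not depend on $z$. At most $k^2$ pieces contribute to $\mathcal B_j$. Using $\dot{\mathcal S}_e+\mathcal E_e=\mathcal L_e-\mathcal I_e$, Eq. (5) gives

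$$\int\|\mathcal R_j\|\le2(2k^3+k+k^2)\delta\le8k^3\delta .$$

Expand $\Phi_z$ in a Dyson series in the $\mathcal R_j$. The background propagators are channels and have norm one. The alternating sum retains only the products in which every $j$ occurs. Their total norm is at most

$$\prod_j\big(e^{\int\|\mathcal R_j\|}-1\big)\le(16k^3\delta)^u. \qquad∎$$

### C.4 The local noise condition

For a gate or idle location $x\in\Omega$, we follow its qubits through its whole tick. For a preparation in tick $t$, we follow the row that it uses, from the cooling stage of tick $t-\ell$ until that row is compressed. We then follow the delivered qubit to the end of tick $t$. In the ideal evolution, these qubits stay within a bounded distance of the cell of $x$.

The *zone* of $x$ consists of all pieces within a fixed distance of its cell, during its tick and the $\ell$ preceding ones. The distance is large enough to include every term acting on a spin visited by these qubits, or on its partner and the two chains in any round. If the zone is ideal, each such group of four molecules is decoupled from the rest during its round. The qubits of $x$ then follow the ideal evolution exactly, whatever happens elsewhere.

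The graph has bounded degree, and each cell hosts at most one location per tick. Hence there is a constant $k$, independent of $Q$, $T$, $\delta$ and $\gamma$, with three properties. Each term overlaps at most $k$ terms, each zone has at most $k$ pieces, and each zone is separated from all but at most $k-1$ others.

For the analysis, each location is assigned one of three modes.

- *Real:* it imposes no change.
- *Averaged:* all pieces in its zone are made ideal.
- *Perfect:* it is averaged, with one further change. For a gate or idle step, the cooling pieces on its outgoing qubits are set to zero. For a preparation, the delivered qubit is reset exactly to $|0\rangle$ at the end of the tick.

Let $\Phi(F)$ be the evolution with the locations of $F$ real and all others in $\Omega$ perfect, including the measurements and their record. Then $\Phi(\Omega)$ is the true evolution. In general, $\Phi(F)$ executes the circuit of Sec. C.1 with faults confined to $F$.

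**Lemma 6.** *For every $\eta\in(0,1)$ one can choose $R,p,\ell$ and then $\delta$, independently of $Q$ and $T$, so that for all $X\subseteq\Omega$,*

$$\Big\|\sum_{Y\subseteq X}(-1)^{|Y|}\,\Phi(\Omega\setminus Y)\Big\|\le\eta^{|X|}. \tag{6}$$

*The evolution may be stopped at the end of any tick.*

*Proof:* The sum takes the difference "real minus perfect" at each $x\in X$. Split it into "real minus averaged" and "averaged minus perfect". This gives $2^{|X|}$ contributions, labelled by the set $X'$ on which the second difference is taken. We bound each of them in two ways.

*First bound.* Fix the modes on $X\setminus X'$. The zones of the locations of $X'$ are ideal in both remaining modes. For a gate or idle step, the two modes differ by replacing at most three copies of $\Lambda_p$ by the identity. This difference has norm at most $6p$.

For a preparation, the row is isolated until it is compressed, and the delivered qubit is isolated afterwards. Their evolution can therefore be collected into one channel, acting at the time of the compression. Except with probability at most $R(1-p)^\ell$, the $\ell$ cooling stages replace the row by $\omega^{\otimes R}$. The delivered bit is then $1$ with probability at most $[4q(1-q)]^{R/2}=2^{-R}$. The last cooling stage disturbs it with probability at most $p$. For every kind of location, the two modes thus differ by one map of norm at most

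$$\eta_1=6p+2R(1-p)^\ell+2^{1-R}.$$

The difference is zero if the evolution is stopped before the tick of the location. Distinct locations occupy distinct positions in a composition of channels, so the norms multiply. After summing over the fixed modes, the contribution is at most $2^{|X|}\eta_1^{|X'|}$.

*Second bound.* Choose greedily a set $X''\subseteq X\setminus X'$ with separated zones and $|X''|\ge|X\setminus X'|/k$. Fix the modes outside $X''$. Apply Lemma 5 to the zones of $X''$, after removing from them the pieces already changed by other locations. After summing over the fixed modes, the contribution is at most $2^{|X|}(16k^3\delta)^{|X''|}$.

One of $X'$ and $X\setminus X'$ has at least $|X|/2$ elements. Provided that $\eta_1$ and $16k^3\delta$ are at most one, the left side of Eq. (6) is at most

$$\Big(4\max\big\{\eta_1^{1/2},\,(16k^3\delta)^{1/(2k)}\big\}\Big)^{|X|}.$$

Take $R$ large, $p$ small and then $\ell$ large, so that $4\eta_1^{1/2}\le\eta$. This fixes the schedule and $k$. Finally take $\delta$ small enough. ∎

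### C.5 The failure probability

Fix the initial state and the inputs. Let $\varrho(F)$ be the decoded memory at the end of run $0$ under $\Phi(F)$, and put $\varrho=\varrho(\Omega)$. Let $\Gamma(F)$ be the law of the output record under $\Phi(F)$, minus the law of the record of $Q$ started in $\varrho(F)$. By Sec. C.1, $\Gamma$ vanishes on harmless sets. So does its Möbius transform

$$\hat\Gamma(F)=\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}\Gamma(F').$$

Lemma 6, applied to each of the two laws, gives

$$\Big\|\sum_{F\supseteq X}\hat\Gamma(F)\Big\|_1=\Big\|\sum_{Y\subseteq X}(-1)^{|Y|}\Gamma(\Omega\setminus Y)\Big\|_1\le2\eta^{|X|}.$$

Any real function of $F$ has a unique expansion $\phi(F)=\sum_{X\subseteq F}\phi_X$. Define its *weight* as $|\phi|_\eta=\sum_X|\phi_X|\eta^{|X|}$. If $\phi$ is the indicator that $F$ is not harmless, then

$$\|\Gamma(\Omega)\|_1=\Big\|\sum_F\phi(F)\hat\Gamma(F)\Big\|_1\le2|\phi|_\eta . \tag{7}$$

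The weight is subadditive, and it is multiplicative for functions of disjoint sets of locations. This gives two rules for events that depend on disjoint sets.

- A union of events with weights $\zeta_i$ has weight at most $\prod_i(1+\zeta_i)-1$.
- If $u$ events have weights at most $\zeta\le1$, the event that at least $j$ occur has weight at most $3^u\zeta^j$. Indeed, its multilinear expansion in their indicators has no terms of degree below $j$, and each coefficient of degree $i$ has modulus at most $2^i$.

Put $\alpha=\min\{1/400,\,3^{-m}/2\}$, and fix $\eta$ so small that

$$3^A\eta\le\tfrac12,\qquad(1+\eta)^A(1+3^m\alpha^2)\le1+\alpha .$$

Lemma 6 now fixes $R,p,\ell,\delta$. Lemma 4 then fixes $K$, $\gamma_0$ and, for each $\gamma\le\gamma_0$, the masks. None of these choices involves $Q$, $T$ or $\epsilon$.

Let $\zeta_r$ be the largest weight of the event that an $r$-rectangle is bad. We have $\zeta_0=\eta$ and $\zeta_r\le3^A\zeta_{r-1}^2$, so $\zeta_r\le2^{-2^r}$. By induction on the levels of a tree, the event that a node is spoiled has weight at most $\alpha$. The event that most roots of a step are spoiled has weight at most $3^M\alpha^{M/2}\le2^{-M}$.

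Let $Q'$ be the modified circuit before encoding, so that $|Q'|\le|Q|\,\mathrm{poly}(M,r)$. We can take $2^r=O(\log(|Q|T/\epsilon))$ and $M=O(\log(T/\epsilon))$ with

$$(T+1)|Q'|\,2^{-2^r}+T\,2^{-M}\le\epsilon/4 .$$

Then $|\phi|_\eta\le e^{\epsilon/4}-1\le\epsilon/2$, and Eq. (7) proves (ii).

For (iii), repeat the argument with the record replaced by the value of one root in one step. The failure event is now that some $r$-rectangle is bad or that this root is spoiled. The error in the mean value is at most $2[(1+\alpha)(1+\epsilon/2)-1]\le1/200+2\epsilon$.

Finally, a period has at most $|Q'|A^r+AMm^r$ locations, and $D$ is at most $A^r$ times the depth of $Q'$. Both $A^r$ and $m^r$ are polylogarithmic in $|Q|T/\epsilon$. The only nonzero couplings are $a_\tau$, $a'_\tau$ and $K\gamma$. This proves (i) and completes the proof of Theorem 1. ∎

## Appendix D: Proof of the memory advantage

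We use the following result, together with the quantum protocol of the same work.

**Partial matching bound [24].** *Alice holds $x\in\{0,1\}^{2^n}$. Bob holds $2^{n-2}$ disjoint pairs $(i,j)$, with labels promised to equal $x_i\oplus x_j\oplus\beta$ for a common bit $\beta$. Every randomized one-way classical protocol in which Bob finds $\beta$ with probability at least $2/3$ on all such inputs requires $\Omega(2^{n/2})$ bits of communication.*

An episode is encoded as the marker $011$ followed by its records, with a $0$ inserted before every data bit. The pattern $11$ then occurs only in the marker. All episodes have the same length $T_n=O(n2^n)$.

The digital reservoir $Q_n$ has $n+4$ quantum registers of $n$ qubits. It also has classical registers for the previous input bit, the current record, an answer bit, some flags and a counter. Measurements are implemented by copying onto discarded ancillas, and the classical registers are measured at every step. The rules are as follows.

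- On reading $11$, it resets everything except the previous input bit, and puts each quantum register in the uniform superposition. Otherwise it increments the counter, which saturates at $T_n$.
- On completing a record $(i,x_i)$, it multiplies the component $|i\rangle$ of each quantum register by $(-1)^{x_i}$.
- On completing the record of a pair $(i,j)$, it measures the projector onto the span of $|i\rangle$ and $|j\rangle$ in each register not yet used. After a positive result, it measures in the basis $(|i\rangle\pm|j\rangle)/\sqrt2$ and marks the register as used. It stores the sum of this outcome and the label, modulo 2, as the answer.
- It outputs the answer when the counter equals $T_n-3$, and $0$ otherwise.

These operations need only reversible classical logic and Hadamard gates, so $|Q_n|=\mathrm{poly}(n)$.

The law of the output depends only on the last $T_n+1$ input bits. If they contain $11$, the memory has been reset. If they do not, the counter has saturated, whatever its earlier value. We define $f_n=\mathbb E(-1)^{y}$ as a function of these bits.

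In an episode, the pairs cover half of the indices. Each register therefore gives a positive result with probability $1/2$, independently of the others. Its state is then proportional to $(-1)^{x_i}|i\rangle+(-1)^{x_j}|j\rangle$, so the stored answer equals $\beta$. The final output is wrong with probability at most $2^{-n-4}$. In particular, $|f_n-(-1)^\beta|\le2^{-n-3}$ at the end of an episode.

Apply Theorem 1 to $Q_n$ with $T=T_n+1$ and $\epsilon=2^{-n}/400$, using the window that ends at the step of interest. The law of the last output of $Q_n$ does not depend on $\varrho$. Statements (iii) and (ii) of Theorem 1 then give the two claims of Theorem 2(i).

Now consider a classical reservoir whose mean output is within $1/2$ of $f_n$. At the end of an episode, its mean output multiplied by $(-1)^\beta$ is at least $1/2-2^{-n-3}>1/3$. Rounding the output randomly to $\pm1$, with the same mean, yields $\beta$ with probability at least $2/3$.

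Any classical reservoir with this success probability gives a one-way protocol. Alice runs it on a fixed washout sequence, the marker and the records of $x$, and sends its $B$-bit state. Bob continues with his pairs and reads the output. Hence $B=\Omega(2^{n/2})$, which proves Theorem 2(ii). ∎

## References

[1] J. Preskill, Quantum **2**, 79 (2018).

[2] F. Verstraete, M. M. Wolf and J. I. Cirac, Nat. Phys. **5**, 633 (2009).

[3] K. Fujii and K. Nakajima, Phys. Rev. Applied **8**, 024030 (2017).

[4] P. Mujal et al., Adv. Quantum Technol. **4**, 2100027 (2021).

[5] A. Sannia, R. Martínez-Peña, M. C. Soriano, G. L. Giorgi and R. Zambrini, "Dissipation as a resource for Quantum Reservoir Computing", Quantum **8**, 1291 (2024).

[6] J. Chen and H. I. Nurdin, Quantum Inf. Process. **18**, 198 (2019).

[7] J. Nokkala et al., Commun. Phys. **4**, 53 (2021).

[8] L. Gonon, R. Martínez-Peña and J.-P. Ortega, "Feedback-driven recurrent quantum neural network universality", arXiv:2506.16332.

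[9] P. J. Ehlers et al., "A single atom in front of a mirror is a universal reservoir computer", arXiv:2608.10382.

[10] F. Hu et al., Phys. Rev. X **13**, 041020 (2023).

[11] M. J. Kim, J. Bang and T. Kim, "The power of quantum reservoir computing", arXiv:2611.38598.

[12] A. Sannia, G. L. Giorgi and R. Zambrini, "Exponential concentration and symmetries in quantum reservoir computing", arXiv:2505.10062.

[13] W. Xiong et al., "Role of scrambling and noise in temporal information processing with quantum systems", arXiv:2505.10080.

[14] M. Baumann, J. Stein and C. Linnhoff-Popien, "The fundamental memory ceiling of noisy quantum reservoirs", arXiv:2610.26228.

[15] D. Aharonov and M. Ben-Or, "Fault-tolerant quantum computation with constant error rate", SIAM J. Comput. **38**, 1207 (2008); arXiv:quant-ph/9906129.

[16] M. Ben-Or, D. Gottesman and A. Hassidim, "Quantum refrigerator", arXiv:1301.1995.

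[17] O. Shtanko and K. Sharma, "Complexity of local quantum circuits under nonunital noise", arXiv:2411.04819.

[18] S. Lloyd, Science **261**, 1569 (1993).

[19] M. Werner, "Polynomial equivalence of the global transverse-field Ising model and the gate model of quantum computation", arXiv:2607.01227.

[20] A. Kay, "Deriving a fault-tolerant threshold for a global control scheme", arXiv:quant-ph/0702239.

[21] Z. Zhang et al., "A universal fault-tolerant quantum computing architecture with globally driven atom arrays", arXiv:2611.12098.

[22] C. A. Pattison, J. Haah and J. Preskill, "Fault-tolerant quantum processor with minimal external control", arXiv:2611.23919.

[23] G. Dünnweber, G. Styliaris and R. Trivedi, "Quantum memory and autonomous computation in two dimensions", arXiv:2601.20818.

[24] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz and R. de Wolf, SIAM J. Comput. **38**, 1695 (2008).

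[25] L. Appeltant et al., Nat. Commun. **2**, 468 (2011).

[26] U. Haeberlen and J. S. Waugh, Phys. Rev. **175**, 453 (1968).

[27] M. A. Nielsen, M. J. Bremner, J. L. Dodd, A. M. Childs and C. M. Dawson, Phys. Rev. A **66**, 022317 (2002).

[28] M. Lee and W. I. Goldburg, Phys. Rev. **140**, A1261 (1965).

[29] B. M. Terhal and G. Burkard, Phys. Rev. A **71**, 012336 (2005); arXiv:quant-ph/0402104.

[30] P. Aliferis, D. Gottesman and J. Preskill, Quantum Inf. Comput. **6**, 97 (2006).

[31] H. K. Ng, D. A. Lidar and J. Preskill, Phys. Rev. A **84**, 012305 (2011).

[32] P. Mujal, R. Martínez-Peña, G. L. Giorgi, M. C. Soriano and R. Zambrini, npj Quantum Inf. **9**, 16 (2023).

[33] R. Martínez-Peña and J.-P. Ortega, Phys. Rev. E **107**, 035306 (2023).

[34] A. Barenco et al., Phys. Rev. A **52**, 3457 (1995).

[35] D. Burgarth, P. Facchi, G. Gramegna and K. Yuasa, Quantum **6**, 737 (2022).
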